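# FRACTIONAL REGULARITY OF OPTIMAL LOADS AND MULTIPLIERS IN STATIC PLASTICITY OF HOMOGENEOUS ISOTROPIC PLANE BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of static elastoplasticity with linear kinematic hardening and the von Mises yield condition is studied for a homogeneous isotropic material and unconstrained loads. In two dimensions it is proved that, at every local minimizer, the volume force belongs to $H^{1+\alpha}$ and the adjoint stresses and multipliers belong to $H^\alpha$ for some $\alpha>0$. Nothing is assumed about the biactive set or the elastic-plastic interface.

The bound for the force and the adjoint stresses is uniform for global minimizers of the viscoplastic regularization with quadratic smoothing, whose adjoint states therefore converge strongly along subsequences. In three dimensions, regularity and strong convergence are obtained under hypotheses which exclude pure shear at the onset of yielding. Planar examples show that the gain in regularity fails for strongly stationary points, and that $\alpha<1/2$ is necessary.

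## 1 Introduction

This paper concerns the smoothness of optimal loads for the static problem of elastoplasticity. Herzog et al. [2012] proved that local minimizers of this problem are C-stationary. Their Remark 3.17 points out that the multipliers $\theta,\mu$ are $L^2$ functions, which is more than one has for the obstacle problem. The multipliers and adjoint states are obtained as weak limits along a viscoplastic regularization. We ask whether the multipliers have any differentiability, and whether the limits are in fact strong.

The optimality system suggests a negative answer. The leading coefficient of the adjoint equation jumps at the boundary of the plastic zone, about which nothing is known. On the biactive set this coefficient is merely measurable. Nevertheless, for homogeneous isotropic materials we prove the following.

- In dimension $d=2$, every local minimizer has its volume force in $H^{1+\alpha}(\Omega)$, and its adjoint stresses and multipliers in $H^\alpha(\Omega)$. The exponent $\alpha>0$ depends only on the material and the geometry. For $d=3$ regularity holds if the state stays uniformly away from pure shear at the onset of yielding (Theorem 4.3).
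- With quadratic smoothing, convergent sequences of regularized global minimizers have forces converging in $H^1(\Omega)$ and, along subsequences, strongly convergent adjoint variables. For $d=3$ we assume that pure shear occurs only on a null subset of the limiting biactive set (Theorem 4.4).
- For $d=2$ there are strongly stationary points whose force lies in no space $H^{1+\alpha}$, and global minimizers whose force is not in $H^{3/2}$ (Section 5).

The regularity therefore does not follow from the first-order conditions. The proof uses minimality and has three steps.

1. Where the strain oscillates about the yield threshold, we construct a competitor which removes the oscillation and keeps the total plastic strain fixed to leading order. This gives a Caccioppoli inequality although the objective is not convex.
2. Together with the adjoint equation, this inequality shows that the distance to the threshold cannot have a large gradient unless it also has a comparable amplitude nearby.
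3. A covering argument then gives a dichotomy outside a set of small measure. Either the adjoint equation has almost constant coefficients, or the state is so close to the threshold that it almost solves an elliptic system of Stokes type.

We next relate these results to the literature. For the same control problem, B-stationarity is due to Herzog et al. [2013], who also obtain strong stationarity for a modified problem. Second-order sufficient conditions are given by Betz and Meyer [2015], and the primal formulation is treated by de los Reyes et al. [2016]. To our knowledge, the best available regularity of the adjoint variables is the higher integrability which follows from Herzog et al. [2011], see Lemma 2.3.

Differentiability of comparable quantities is known for monotone problems. Examples are the obstacle problem (Brézis and Kinderlehrer [1974]) and stress rates in quasi-static plasticity (Bulíček et al. [2020]). For a nonsmooth quasilinear control problem, Clason et al. [2023] obtain fractional regularity of a discontinuous coefficient from a structural assumption on the optimal state.

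Several of our tools are classical. The combination of a Caccioppoli inequality for minimizers with a blow-up follows Evans [1986]. A gap in regularity between minimizers and stationary points is known from Müller and Šverák [2003]. Step 3 is modeled on porosity arguments (Karp et al. [2000], Koskela and Rohde [1997]) and on the $W^{2,\epsilon}$ estimate of Lin [1986].

Section 2 eliminates the stresses from the optimality systems. Section 3 contains Steps 1 and 2, and Section 4 contains Step 3 and the main theorems. The examples follow in Section 5. Appendix A states three results quoted from the literature.

### 1.1 The Control Problem and Its Regularization

Let $V=\{v\in H^1(\Omega;\mathbb R^d): v=0\text{ on }\Gamma_D\}$ and $U=L^2(\Omega;\mathbb R^d)\times L^2(\Gamma_N;\mathbb R^d)$. For a pair $\Sigma=(\sigma,\chi)$ of symmetric matrices put $\mathcal D\Sigma=\sigma^D+\chi^D$ and $\phi(\Sigma)=(|\mathcal D\Sigma|^2-\tilde\sigma_0^2)/2$, where the superscript $D$ denotes the deviatoric part. The state $(\Sigma,u,\lambda)$ belonging to $(f,g)\in U$ is determined by $u\in V$ and

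$$\begin{gathered}\mathbb C^{-1}\sigma-\varepsilon(u)+\lambda\mathcal D\Sigma=0,\qquad \chi/k_1+\lambda\mathcal D\Sigma=0,\\ \int_\Omega\sigma:\varepsilon(v)=\int_\Omega f\cdot v+\int_{\Gamma_N}g\cdot v\quad\text{for all }v\in V,\end{gathered}\tag{1.1}$$

$$0\le\lambda\ \perp\ \phi(\Sigma)\le0 .\tag{1.2}$$

The control problem is

$$\text{Minimize}\quad \tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac{\nu_1}2\|f\|^2_{L^2(\Omega)}+\tfrac{\nu_2}2\|g\|^2_{L^2(\Gamma_N)}\quad\text{s.t. (1.1), (1.2).}\tag{P}$$

In the regularized problem $(\mathrm P_\gamma)$, condition (1.2) is replaced by

$$\lambda=\max\nolimits_\delta\big(\gamma(1-\tilde\sigma_0/|\mathcal D\Sigma|)\big).\tag{1.3}$$

By [Herzog et al., 2012, Theorem 3.16], every local minimizer of (P) is *C-stationary*. This means that there are $w\in V$ and $L^2$ functions $\Upsilon=(\zeta,\psi)$, $\theta$, $\mu$ with

$$\begin{gathered}\mathbb C^{-1}\zeta-\varepsilon(w)+Q=0,\qquad \psi/k_1+Q=0,\qquad Q:=\lambda\mathcal D\Upsilon+\theta\mathcal D\Sigma,\\ \int_\Omega\zeta:\varepsilon(v)=\int_\Omega(u-u_d)\cdot v\quad\text{for all }v\in V,\\ \nu_1f=-w,\qquad\nu_2g=-w|_{\Gamma_N},\qquad \mu=\mathcal D\Sigma:\mathcal D\Upsilon,\end{gathered}\tag{1.4}$$

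$$\mu\lambda=0,\qquad\theta\,\phi(\Sigma)=0,\qquad\theta\mu\ge0 .\tag{1.5}$$

Strong stationarity requires in addition $\theta,\mu\geq0$ a.e. on the biactive set $\{\lambda=\phi(\Sigma)=0\}$. By Theorem 3.1 of the same paper, local minimizers of $(\mathrm P_\gamma)$ satisfy (1.4) with

$$\theta=\max\nolimits_\delta'\big(\gamma(1-\tilde\sigma_0/|\mathcal D\Sigma|)\big)\,\gamma\tilde\sigma_0|\mathcal D\Sigma|^{-3}\mu .\tag{1.6}$$

### 1.2 Assumptions and Conventions

*Assumptions.* The following hold throughout.

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$. The set $\Gamma_D\subset\Gamma$ is closed and has positive measure, $\Gamma_N=\Gamma\setminus\Gamma_D$, and $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [1989].
2. $\mathbb C\tau=2G\tau^D+G_0(\operatorname{trace}\tau)I$, and $G,G_0,k_1,\tilde\sigma_0$ are positive constants.
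3. $u_d\in L^2(\Omega;\mathbb R^d)$ and $\nu_1,\nu_2>0$.
4. $0<\delta\le\gamma/2$. Moreover $\max_\delta(t)=(t+\delta)^2/(4\delta)$ for $|t|\le\delta$, and $\max_\delta(t)=t_+$ otherwise.

*Minimizers.* A control is a *$\varrho$-minimizer* if it is optimal within the closed $U$-ball of radius $\varrho>0$ around itself. Local minimizers have this property for some $\varrho$, and global minimizers for every $\varrho$.

*Pure shear.* Let $\mathcal Z$ be the set of symmetric trace-free matrices $a$ with $|a|=1$ and $\det a=0$. It is empty for $d=2$, and distances to it are then $+\infty$. A number $c_0\in(0,1]$ will serve as a lower bound for such distances.

*Constants.* Constants $C,c$ and all exponents depend only on $G,G_0,k_1,\Omega,\Gamma_D,c_0$. Constants marked with a star may also depend on $\tilde\sigma_0,\nu_1,\nu_2,\varrho$ and on bounds for $\|u_d\|_{L^2}$ and $\|(f,g)\|_U$. No constant depends on $\gamma$ or $\delta$.

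*Averages.* We write $\|\varphi\|_{x,r}^2=|B_r|^{-1}\int_{B_r(x)}|\varphi|^2$. Differentiating $r\mapsto\varphi(x+r\,\cdot)$ in $L^2(B_1)$ shows, for $\varphi\in H^1$,

$$\big|\partial_r\|\varphi\|_{x,r}\big|\le\|\nabla\varphi\|_{x,r}.\tag{1.7}$$

## 2 Reduction to Displacement and Volume Force

We treat (P) and $(\mathrm P_\gamma)$ together. Plastic flow begins at $|\mathcal D\Sigma|=\xi_0$, where $\xi_0=\tilde\sigma_0$ for (P) and $\xi_0=\tilde\sigma_0\gamma/(\gamma+\delta)\ge\frac23\tilde\sigma_0$ for $(\mathrm P_\gamma)$. After multiplying $\tilde\sigma_0,u_d,f,g,\Sigma,u,\Upsilon,w$ by a common factor, we may assume $\xi_0=2G$. We put

$$e=\varepsilon(u)^D,\qquad s=|e|-1,\qquad n=e/|e|,\qquad k=\frac{2G}{2G+k_1},\qquad\kappa=2Gk<2G .$$

Where $e=0$, $n$ denotes any symmetric trace-free matrix of norm one.

### 2.1 The Material Law and Its Adjoint

**Lemma 2.1.** *The strain $\varepsilon(u)$ determines $(\Sigma,\lambda)$ pointwise, and*

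$$\sigma=\mathbb C\varepsilon(u)-\kappa\,\pi(e),\qquad \pi(e)=m(s)\,n=\lambda\mathcal D\Sigma/k,\tag{2.1}$$

*where the function $m:\mathbb R\to\mathbb R$ has the following properties:*

$$m\text{ is convex},\qquad m=0\text{ on }(-\infty,0],\qquad0\le m'\le1,\qquad m'\text{ is concave on }(0,\infty).\tag{2.2}$$

*Proof.* By (1.1), $\sigma=\mathbb C\varepsilon(u)-2G\lambda\mathcal D\Sigma$ and $\chi=-k_1\lambda\mathcal D\Sigma$. Hence

$$e=\mathcal D\Sigma/(2G)+\lambda\mathcal D\Sigma/k .\tag{2.3}$$

For (P) this gives $m(s)=s_+$.

For $(\mathrm P_\gamma)$ put $\xi=|\mathcal D\Sigma|$ and $F(\xi)=\xi\max_\delta(\gamma(1-\tilde\sigma_0/\xi))$. Then $1+s=\xi/(2G)+F(\xi)/k$ and $m(s)=F(\xi)/k$, so that

$$m'=\frac{F'}{F'+k/(2G)},\qquad m''=\frac{k^2F''}{2G\,(F'+k/(2G))^3}.$$

We have $F=0$ for $\xi\le\xi_0$. For $\xi>\xi_0$, the function $F''=\max_\delta''(\cdot)\,\gamma^2\tilde\sigma_0^2\xi^{-3}$ is nonnegative and nonincreasing. This proves (2.2). □

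The concavity in (2.2) implies that $m'(t)/t$ is nonincreasing for $t>0$. Therefore

$$t\,m''(t)\le1,\qquad m(\Lambda t)\le(\Lambda+\Lambda^2)\,m(t)\qquad(t>0,\ \Lambda\ge0).\tag{2.4}$$

On symmetric trace-free matrices consider the tensor

$$\mathbb P=\rho\,n\otimes n+\frac{m(s)}{|e|}\,(\mathbb I-n\otimes n),\qquad 0\le\rho\le1,\qquad\rho=m'(s)\text{ where }s\ne0 .\tag{2.5}$$

Then $0\le\mathbb P\le\mathbb I$, and $\mathbb P=\pi'(e)$ where $s\neq0$. In particular, the law (2.1) is Lipschitz and strongly monotone, uniformly in $m$.

**Lemma 2.2.** *Let (1.4) hold, together with (1.5) for* (P) *or (1.6) for $(\mathrm P_\gamma)$. Then there is a measurable $\rho$ as in (2.5) such that $Q=-k\nu_1q$ with $q:=\mathbb P\,\varepsilon(f)^D$. With $z:=(u-u_d)/\nu_1$,*

$$\int\big(\mathbb C\varepsilon(f)-\kappa q\big):\varepsilon(v)=-\int z\cdot v\qquad\text{for all }v\in V.\tag{2.6}$$

*Proof.* As in (2.3), we have $\zeta=\mathbb C\varepsilon(w)-2GQ$ and

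$$\varepsilon(w)^D=\mathcal D\Upsilon/(2G)+Q/k.$$

The components orthogonal to $n$ satisfy $Q_\perp=\lambda(\mathcal D\Upsilon)_\perp$. Comparison with (2.3) gives $Q_\perp/k=(m(s)/|e|)\,\varepsilon(w)^D_\perp$.

Since $\lambda\geq0$ and $\theta\mu\ge0$, we have $(Q:n)(\mathcal D\Upsilon:n)\geq0$. Thus $Q:n=k\rho\,\varepsilon(w):n$ for some $\rho\in[0,1]$. For (P), condition (1.5) allows $\rho=0$ where $s<0$ and $\rho=1$ where $s>0$. For $(\mathrm P_\gamma)$, (1.6) gives $Q:n=F'(\xi)\,\mathcal D\Upsilon:n$, so that $\rho=m'(s)$. It remains to insert $w=-\nu_1f$. □

This computation is reversible. For (P), the conditions $f\in V$, $\nu_2g=\nu_1f|_{\Gamma_N}$, (2.5) and (2.6) imply C-stationarity.

### 2.2 A Priori Estimates

In this subsection, in Proposition 3.5 and in Section 4, $(f,g)$ is a $\varrho$-minimizer of (P) or $(\mathrm P_\gamma)$. The field to be estimated is

$$W=(\nabla f,q),\quad\text{extended by zero to }\mathbb R^d .$$

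Note that $\Upsilon$ and $Q$ are linear functions of $W$. Put $r_\Omega(x)=\frac12\operatorname{dist}(x,\Gamma)$.

**Lemma 2.3.** *There is $p\in(2,3]$, independent of $c_0$, such that*

$$\|W\|_{L^p}\le C_*,\qquad\|\nabla^2u\|_{L^2(\{r_\Omega>t\})}\le C_*/t\quad(0<t\le1).$$

*Proof.* Strong monotonicity bounds $u$ in $V$, and hence $z$ in $L^2$. The first estimate is Lemma A.1 applied to (2.6). The second is the standard interior difference quotient estimate for $-\operatorname{div}\sigma=f$ with the autonomous, Lipschitz, strongly monotone law (2.1). □

Define

$$K(x)=1+\frac1{r_\Omega(x)}+\sup_{r\le r_\Omega(x)}\Big[\|\nabla^2u\|_{x,r}+\|z\|_{x,r}+\Big(\frac1{|B_r|}\int_{B_r(x)}|\nabla f|^p\Big)^{1/p}\Big],$$

and put $K(x)=\infty$ if $x$ is not an $L^2$-Lebesgue point of $e$. The layer $\{r_\Omega\le\Lambda^{-1/2}\}$ has measure at most $C\Lambda^{-1/2}$. Outside this layer we use Lemma 2.3 and the weak type maximal inequality. This yields

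$$|\{K>\Lambda\}|\le C_*\Lambda^{-1/2}\qquad(\Lambda\ge1).\tag{2.7}$$

Moreover $|\nabla s|\le|\nabla e|\le|\nabla^2u|$, and (1.7) gives

$$\|e-e(x)\|_{x,r}\le K(x)\,r\qquad(r\le r_\Omega(x)).\tag{2.8}$$

## 3 Local Estimates near the Yield Threshold

We work on the unit ball, write $\|\cdot\|=\|\cdot\|_{0,1}$, and denote the Lamé operator by $\mathcal L=-\operatorname{div}\mathbb C\varepsilon(\cdot)$.

### 3.1 Rescaled Minimizers

The following definition collects the properties of a minimizer after rescaling.

**Definition 3.1.** Let $u\in H^2(B_1;\mathbb R^d)$. Let $e$, $s$ and $f=-\operatorname{div}\sigma$ be computed from (2.1), with some $m$ satisfying (2.2). We call $u$ *$\eta$-flat* if the following hold.

(a) $f\in H^1(B_1)$, and there are $\rho$ and $z$ such that (2.5) and (2.6) hold in $B_1$ for compactly supported test functions.

(b) There is a symmetric trace-free $a$ with $|a|=1$ and $\operatorname{dist}(a,\mathcal Z)\ge c_0/2$ such that
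$$\|e-a\|+\|\nabla^2u\|\le\eta,\qquad\|\nabla f\|\le\eta^2,\qquad\|z\|\le\eta^3.$$

(c) If $\tilde u\in H^2(B_1)$ agrees with $u$ outside $B_{3/4}$ and its force satisfies $\|\tilde f-f\|\le\sqrt\eta$, then
$$\|f\|^2\le\|\tilde f\|^2+2\eta^3\|\tilde u-u\|+\|\tilde u-u\|^2 .$$

Up to and including Lemma 3.4, $u$ is $\eta$-flat and $\eta>0$ is below a small constant. The matrices $a$ allowed in (b) form a compact set of invertible matrices, so $|a^{-1}|\le C$.

Let $\bar u$ be the $H^1(B_1)$-orthogonal projection of $u$ onto the polynomials of degree at most three. Put

$$v=u-\bar u,\qquad X=\|v\|_{H^1(B_1)},\qquad M=|\nabla^3\bar u|,\qquad Y=X+\|s\|+\eta M+\eta^3,$$

and let $\bar e=\varepsilon(\bar u)^D$, $\bar s=|\bar e|-1$ and $\bar f=\mathcal L\bar u$. By Poincaré's inequality, $u$ is within $C\eta$ of an affine map in $H^1$. The same then holds for $\bar u$, and therefore

$$Y+M+|\nabla^2\bar u|+|\bar e-a|\le C\eta\quad\text{in }B_1 .\tag{3.1}$$

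For $\tilde v\in H^2(B_1)$, a tilde marks the quantities belonging to $\tilde u=\bar u+\tilde v$. We approximate $\tilde s$ by

$$\ell(\tilde v)=\bar s+a:\nabla\tilde v=\bar s+\operatorname{div}(a\tilde v).$$

**Lemma 3.2.** *We have $\|\bar s\|_{C^1(B_1)}\le CY$. Moreover, a.e. in $B_1$,*

$$|\partial_i\pi(\tilde e)|\le|\varepsilon(\partial_i\tilde v)^D|+C(Y+|\nabla\tilde v|),\tag{3.2}$$

$$|\nabla\tilde s|+|\tilde f-\bar f|\le C(|\nabla^2\tilde v|+|\nabla\tilde v|+Y),\tag{3.3}$$

$$|\tilde s-\ell(\tilde v)|\le C(\eta+|\nabla\tilde v|)\,|\nabla\tilde v|,\tag{3.4}$$

$$|\pi(\tilde e)-m(\ell(\tilde v))\,a|\le C(\eta+|\nabla\tilde v|)(Y+|\nabla\tilde v|).\tag{3.5}$$

*Proof.* The function $\bar s(2+\bar s)=|\bar e|^2-1$ is a polynomial of degree at most four, with $L^2$ norm at most $C(\|s\|+X)$. Equivalence of norms and (3.1) give the first claim.

We shall use that the directions of two matrices satisfy

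$$|n_1-n_2|\le2|e_1-e_2|/\max\{|e_1|,|e_2|\}.\tag{3.6}$$

It follows that $|\tilde n:\partial_i\bar e|\le|\partial_i\bar s|+C\eta|\nabla\tilde v|$. Also $m(\tilde s)\le|\bar s|+|\nabla\tilde v|$. On $\{\tilde s>0\}$, formula (2.5) therefore gives $|\pi'(\tilde e)\partial_i\bar e|\le C(Y+|\nabla\tilde v|)$. Elsewhere $\nabla\pi(\tilde e)=0$ a.e. This proves (3.2).

Estimate (3.3) follows since $\partial_i\tilde s=\tilde n:\partial_i\tilde e$ and $\tilde f-\bar f=\mathcal L\tilde v+\kappa\operatorname{div}\pi(\tilde e)$.

On the segment from $\bar e$ to $\tilde e$, all directions are within $C(\eta+|\nabla\tilde v|)$ of $a$. Integration along this segment gives (3.4). Finally, the left side of (3.5) is at most $m(\tilde s)|\tilde n-a|+|\tilde s-\ell(\tilde v)|$. □

### 3.2 A Caccioppoli Inequality

The next proof is the only one in which the minimality property (c) is used.

**Proposition 3.3.** *The estimate $\|\nabla^2v\|_{0,1/2}+\|\nabla s\|_{0,1/2}\le CY$ holds.*

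*Proof.* Let $\frac12\le t_1<t_2\le\frac34$ and $\tilde Y=(t_2-t_1)^{-2}Y$. Choose $\omega\in C_0^\infty(B_{t_2})$ with $0\le\omega\le1$, $\omega=1$ on $B_{t_1}$, and $|\nabla^j\omega|\le C(t_2-t_1)^{-j}$ for $j=1,2$. We claim that

$$\int_{B_{t_1}}|\nabla^2v|^2\le C\int_{B_{t_2}\setminus B_{t_1}}|\nabla^2v|^2+C\tilde Y^2 .\tag{3.7}$$

Since $\|\nabla^2v\|\le C\eta$, we may assume $\tilde Y\le\eta$.

*Step (1): The state equation.* The field $T=\mathbb C\varepsilon(v)-\kappa\pi(e)\in H^1$ satisfies $-\operatorname{div}T=f-\bar f$. By (3.2) and $\kappa<2G$,

$$\partial_iT:\varepsilon(\partial_iv)\ge c|\varepsilon(\partial_iv)|^2-C(Y+|\nabla v|)^2,\qquad|\partial_iT|\le C(|\varepsilon(\partial_iv)|+Y+|\nabla v|).$$

We test the differentiated equation with $\omega^2\partial_iv$ and apply Korn's inequality to $\omega\partial_iv$. Young's inequality then gives

$$\int_{B_{t_1}}|\nabla^2v|^2\le C\int_{B_{t_2}}|f-\bar f|^2+C\tilde Y^2 .\tag{3.8}$$

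*Step (2): A competitor with the same amount of plastic strain.* Put $\ell=\ell(v)$ and $\ell_0=\int\omega\ell/\int\omega$. Then $\|\ell\|+|\ell_0|\le CY$. Fix $\omega_0\in C_0^\infty(B_{1/2})$ with mean zero and $\omega_0=1$ on $B_{1/4}$. For $t\geq0$, the function

$$b_t=\omega(\ell_0-\bar s)+v\cdot a\nabla\omega+t\,\omega_0\in H_0^1(B_{t_2})$$

has mean zero, because $\int b_t=\int\operatorname{div}(\omega av)=0$. With the operator $\mathcal B$ of Lemma A.2 on $B_{t_2}$, set

$$\tilde v=(1-\omega)v+a^{-1}\mathcal Bb_t .$$

Then $\tilde v=v$ outside $B_{t_2}$, and

$$\ell(\tilde v)=(1-\omega)\ell+\omega\ell_0+t\,\omega_0 .$$

For $t=0$, convexity and Jensen's inequality give

$$\int m(\ell(\tilde v))\le\int(1-\omega)\,m(\ell)+m(\ell_0)\int\omega\le\int m(\ell).$$

Now let $t=C_0Y$ with a large constant $C_0$. Then $\ell(\tilde v)\ge t/2$ on $B_{1/4}$, and (2.4) gives

$$\int m(\ell)\le m(t/2)\int\Big(\frac{2|\ell|}t+\frac{4\ell^2}{t^2}\Big)\le|B_{1/4}|\,m(t/2)\le\int m(\ell(\tilde v)).$$

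By continuity we can fix $t\in[0,C_0Y]$ such that

$$\int_{B_1}m(\ell(\tilde v))=\int_{B_1}m(\ell).\tag{3.9}$$

We have $\|\mathcal Bb_t\|_{H^2}\le C\tilde Y$, and hence $\|\tilde v\|_{H^1}\le C\tilde Y$. By (3.3),

$$\int_{B_{t_2}}|\tilde f-\bar f|^2\le C\int_{B_{t_2}\setminus B_{t_1}}|\nabla^2v|^2+C\tilde Y^2 .\tag{3.10}$$

*Step (3): Comparison.* By (3.3) and (3.10), $\|\tilde f-f\|\le C\eta\le\sqrt\eta$. Thus Definition 3.1 (c) gives $\int|f|^2\le\int|\tilde f|^2+C\tilde Y^2$.

The matrix $\varepsilon(\bar f)$ is constant and has norm at most $CM$. Moreover $\int\varepsilon(\tilde v-v)=0$. Integration by parts, (3.5) and (3.9) therefore yield

$$\Big|\int\bar f\cdot(\tilde f-f)\Big|=\kappa\Big|\varepsilon(\bar f):\int\big(\pi(\tilde e)-\pi(e)\big)\Big|\le CM(\eta\tilde Y+\tilde Y^2)\le C\tilde Y^2 .$$

Consequently,

$$\int_{B_{t_2}}\big(|f-\bar f|^2-|\tilde f-\bar f|^2\big)=\int\big(|f|^2-|\tilde f|^2\big)+2\int\bar f\cdot(\tilde f-f)\le C\tilde Y^2 .$$

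Together with (3.8) and (3.10), this proves (3.7).

Add $C\int_{B_{t_1}}|\nabla^2v|^2$ to both sides of (3.7) and apply Lemma A.3. This gives the bound for $\nabla^2v$. The bound for $\nabla s$ follows from (3.3). □

### 3.3 Approximation by Cubic Polynomials

Let $X^\tau$ and $M^\tau$ denote the quantities $X$ and $M$ for the function $u(\tau\,\cdot)/\tau$.

**Lemma 3.4.** (a) *If $\varphi\in C_0^\infty(B_1)$ has mean zero, then*
$$\Big|\int\varphi\,\nabla f\Big|+\Big|\int\varphi\,q\Big|\le C(\varphi)\,Y.$$

(b) *There is a constant $\tau\in(0,\frac1{16}]$ such that, with $\mathcal E=\|s\|+\eta X+\eta M+\eta^3$,*
$$X^\tau\le\tfrac12\tau^{11/4}X+C\mathcal E,\qquad M^\tau\le\tau^2M+CX .$$

*Proof.* By (2.5) and (3.6), $|q-(q:a)a|\le C|e-a||\nabla f|$. Hence

$$\|q-(q:a)a\|_{L^1}\le C\eta^3.\tag{3.11}$$

Insert $f=\bar f+\mathcal Lv+\kappa\operatorname{div}\pi(e)$ into (2.6), and note that $\bar f$ is affine and $|\pi(e)|\le|s|$. For $b\in C_0^\infty(B_1;\mathbb R^d)$ we obtain

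$$\Big|\int v\cdot\mathcal L^2b-\kappa\int(q:a)\operatorname{div}(ab)\Big|\le C(\|s\|+\eta^3)\|b\|_{C^3}.\tag{3.12}$$

(a) The estimate for $\nabla f$ follows from the same formula for $f$, since $\nabla\bar f$ is constant. For $q$, use (3.11) and (3.12) with $b=a^{-1}\mathcal B\varphi$.

(b) Projecting $v(\tau\,\cdot)/\tau$ onto the cubic polynomials shows $X^\tau\le C(\tau)X$ and $M^\tau\le\tau^2M+C(\tau)X$.

Since $\bar e$ is quadratic, (3.1) gives $|\nabla^3\bar s|\le C(\eta M+\eta^3)$. Let $-p_2$ be the Taylor polynomial of $\bar s$ of degree two. By (3.4),

$$\|\operatorname{div}(av)-p_2\|_{L^1}\le C\mathcal E.\tag{3.13}$$

Suppose that, for a given $\tau$, the first estimate in (b) fails for every $C$. Then there are flat functions $u_j$ with $X_j^\tau>\frac12\tau^{11/4}X_j+j\mathcal E_j$. In particular $\mathcal E_j/X_j\to0$. By Proposition 3.3, $v_j/X_j$ is bounded in $H^2(B_{1/2})$. Along a subsequence, $v_j/X_j\to v_\infty$ in $H^1(B_{1/2})$ and $a_j\to a$.

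By (3.13), $\operatorname{div}(av_\infty)$ is a polynomial $p_\infty$ of degree at most two. Let $b\in C_0^\infty(B_{1/2})$ satisfy $\operatorname{div}(ab)=0$. Applying (3.12) to $a_j^{-1}ab$ and passing to the limit gives $\int v_\infty\cdot\mathcal L^2b=0$. By de Rham's theorem there is a distribution $\vartheta$ with

$$\mathcal L^2v_\infty+a\nabla\vartheta=0,\qquad\operatorname{div}(av_\infty)=p_\infty\qquad\text{in }B_{1/2}.$$

Let $\mathcal L(\xi)$ be the positive definite symbol of $\mathcal L$. Up to sign, the symbol of this system has the determinant

$$(\det\mathcal L(\xi))^2\;(a\xi)\cdot\mathcal L(\xi)^{-2}(a\xi).$$

This is a homogeneous polynomial of degree $4d-2$. It has no real zero $\xi\neq0$, because $a$ is invertible.

In Cramer's rule for $v_\infty$, the cofactors acting on $p_\infty$ are homogeneous of order $4d-3>2$, so they annihilate it. Each component of $v_\infty$ thus solves a homogeneous elliptic equation with constant coefficients. The ellipticity is uniform over the admissible $a$, and so $|\nabla^4v_\infty|\le C$ in $B_{1/4}$.

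Taylor's formula now gives $\limsup X_j^\tau/X_j\le C_1\tau^3$, with $C_1$ independent of $\tau$. This is a contradiction once $C_1\tau^{1/4}<\frac12$. □

We return to the $\varrho$-minimizer on $\Omega$. Fix $\varphi\in C_0^\infty(B_1)$ with $\int\varphi=1$, and put

$$\varphi_r=r^{-d}\varphi(\cdot/r),\qquad \Delta_rW=W*(\varphi_r-\varphi_{r/2}),\qquad d_{\mathcal Z}(x)=\operatorname{dist}(e(x),\mathcal Z).$$

**Proposition 3.5.** *There is $\eta_*\in(0,1]$ with the following property. Let $K\ge K(x)$, $d_{\mathcal Z}(x)\ge c_0$, $4Kr\le\eta_*$ and $\|s\|_{x,r}\le Kr$. Put $r_j=\tau^{-j}r$, and let $J$ be the last index with $4Kr_J\le\eta_*$. Then*

$$r\|\nabla s\|_{x,r/2}+r^2|\Delta_rW(x)|\le C\sum_{j=0}^J\tau^{11j/4}\|s\|_{x,r_j}+C_*(Kr)^{11/4}.\tag{3.14}$$

*Proof.* We have $r_j\le1/K\le r_\Omega(x)$, and (2.8) gives $|s(x)|\le2Kr$. Put

$$a=n(x),\qquad\eta_j=4Kr_j,\qquad u_j=u(x+r_j\,\cdot)/r_j.$$

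This rescaling leaves the strain unchanged. It multiplies $f$, $W$ and $z$ by $r_j$, $r_j^2$ and $r_j^3$, respectively.

We check that $u_j$ is $\eta_j$-flat if $\eta_*$ is small. Property (a) is invariant under the rescaling. Property (b) follows from (2.8), the definition of $K(x)$, and $\eta_*\le c_0$.

A competitor as in (c), scaled back and extended by $u$, is the state of a control $(\tilde f,g)$ with
$$\|\tilde f-f\|_{L^2(\Omega)}\le|B_1|^{1/2}r_j^{d/2-1}\sqrt{\eta_*}\le\varrho.$$
Comparing the objectives and multiplying by $2r_j^2/(\nu_1|B_{r_j}|)$ gives (c), because $r_j^4\le\nu_1$.

Let $Z_j=X_j+C_2\eta_jM_j$. Choose the constant $C_2$ large and then $\eta_*$ small. Since $\tau^3\le\frac12\tau^{11/4}$, Lemma 3.4 (b) yields

$$Z_{j-1}\le\tau^{11/4}Z_j+C\big(\|s\|_{x,r_j}+\eta_j^3\big)\qquad(1\le j\le J).$$

Moreover $Z_J\le C$, $\tau^J\le C_*Kr$, and $\sum_j\tau^{11j/4}\eta_j^3\le C(Kr)^{11/4}$. Hence the quantity $Y$ belonging to $u_0$ is bounded by the right side of (3.14). Proposition 3.3 and Lemma 3.4 (a) finish the proof. □

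## 4 Regularity and Strong Convergence

We first bound the measure of the set on which $s$ has a large gradient compared with its size. Outside this set we estimate $\Delta_rW$ pointwise. Both main theorems then follow.

### 4.1 A Covering Argument

Let $N=5/2$. What matters is that $2<N<11/4$. For $L\ge1$ put

$$h_L(x,r)=\big(\|s\|_{x,r}+(Lr)^N\big)^{1/N}.$$

A ball $B_r(x)\Subset\Omega$ is called *$L$-steep* if $r\le1/L$ and if it violates the inequality

$$\|\nabla s\|_{x,r}\le L\,h_L(x,r)^{N-1}.\tag{4.1}$$

If $K(x)\le L$, then (4.1) holds automatically for $1/L\le r\le r_\Omega(x)$. By (1.7),

$$|\partial_rh_L(x,r)|\le2L\quad\text{on every interval of radii on which (4.1) holds.}\tag{4.2}$$

Let $E_L$ be the set of centers $x$ of $L$-steep balls which satisfy $d_{\mathcal Z}(x)>2c_0-L^{-1/4}$. These sets are measurable and decrease as $L$ grows.

**Proposition 4.1.** *There is $\beta_0>0$ such that $|E_L|\le C_*L^{-\beta_0}$ for all $L\ge1$.*

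*Proof.* Let $L\ge L_*$ with $L_*$ large, and consider $x\in E_L$ with $K(x)\le K:=\sqrt L$. Let $r$ be the supremum of the radii of $L$-steep balls centered at $x$, and put $h=h_L(x,r)$.

Since $Lh^{N-1}\le\|\nabla s\|_{x,r}\le K$, we have $Lr\le h<1$. By continuity, equality holds in (4.1) at $r$. For $r\le R\le r_\Omega(x)$, (4.1) and (4.2) give

$$h_L(x,R)\le h+2L(R-r),\qquad\|\nabla s\|_{x,R}\le L(h+2LR)^{N-1}.\tag{4.3}$$

*Step (1): There are constants $c_1,A_1$ and a radius $R\in[r,A_1r]$ with $\|s\|_{x,R}\ge c_1h^N$.*

If $\|s\|_{x,r}\ge(Lr)^N$, take $R=r$. Otherwise $h\le2Lr$, and (4.3) gives $\|s\|_{x,R}\le(2LR)^N$ for $r\le R\le r_\Omega(x)$. Moreover,

$$(Lr)^N\le r\|\nabla s\|_{x,r}\le Kr.$$

Hence $\|s\|_{x,2r}\le2Kr$ by (1.7). Since $Kr\le L^{-1/2}$, Proposition 3.5 applies at the radius $2r$ and gives

$$(Lr)^N\le C\sum_{j=0}^J\tau^{11j/4}\|s\|_{x,2\tau^{-j}r}+C_*L^{-5/4}(Lr)^N .$$

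The $j$-th summand is at most $C\tau^{j/4}(Lr)^N$. We can therefore absorb the last term and all summands beyond a fixed index. One of the remaining averages is at least $c(Lr)^N$, which proves the claim.

*Step (2): A fixed fraction of $B_R(x)$ lies in $E_{L/A}\setminus E_{AL}$, for a large constant $A$.*

We have $LR\le A_1h$. By (4.3) and Sobolev's inequality, the mean of $s^4$ over $B_R(x)$ is at most $Ch^{4N}$. Step (1) and the Cauchy–Schwarz inequality show that $|s|\ge c_1h^N/2$ on a subset of $B_R(x)$ of measure at least $2c_2|B_R|$.

Apply the weak type maximal inequality to $|\nabla s|^2$ on $B_{2R}(x)$, and Chebyshev's inequality to (2.8). We obtain a set $F\subset B_R(x)$ with $|F|\ge c_2|B_R|$, consisting of $L^2$-Lebesgue points $y$ of $e$ with

$$|s(y)|\ge c_1h^N/2,\qquad\sup_{t\le R}\|\nabla s\|_{y,t}\le CLh^{N-1},\qquad|e(y)-e(x)|\le CKR\le CL^{-1/2}.$$

Let $y\in F$. For $t\geq R$ we have $B_t(y)\subset B_{2t}(x)$. By (4.3) and then (1.7), all $t\le1/L$ satisfy

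$$\|\nabla s\|_{y,t}\le CL(h+Lt)^{N-1},\qquad\|s\|_{y,t}\ge c_1h^N/2-CLt\,(h+Lt)^{N-1}.$$

It follows that $h_L(y,t)\ge c(h+Lt)$. Indeed, use the second inequality if $Lt/h$ is small, and $h_L(y,t)\geq Lt$ otherwise. The first inequality now shows that $y\notin E_{AL}$ if $A$ is large.

On the other hand, $B_r(x)\subset B_{2R}(y)\subset B_{3R}(x)$, and $3R\le 3A_1/L\le r_\Omega(x)$. Thus

$$\|\nabla s\|_{y,2R}\ge cLh^{N-1},\qquad h_L(y,2R)\le Ch.$$

For large $A$, the ball $B_{2R}(y)$ is therefore $(L/A)$-steep. Also
$$d_{\mathcal Z}(y)>2c_0-L^{-1/4}-CL^{-1/2}\ge2c_0-(L/A)^{-1/4}.$$
Hence $y\in E_{L/A}$.

*Step (3): Conclusion.* Vitali's covering lemma, applied to the balls $B_R(x)$, and (2.7) give

$$|E_{AL}|\le|E_L|\le C_3\big(|E_{L/A}|-|E_{AL}|\big)+C_*L^{-1/4},\qquad C_3=5^d/c_2 .$$

Thus $|E_{AL}|\le\frac{C_3}{1+C_3}|E_{L/A}|+C_*L^{-1/4}$ for all $L\ge L_*$. Iteration proves the assertion, with $\beta_0$ determined by $A$ and $C_3$. □

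### 4.2 Decay of the Increments

**Proposition 4.2.** *There is $\beta>0$ such that*

$$\|\Delta_rW\|_{L^2(\mathbb R^d\setminus\{d_{\mathcal Z}<2c_0\})}\le C_*r^\beta\qquad(0<r\le1).$$

*Proof.* We may assume that $r\le r_*$ is small. Put

$$\epsilon=(1-2/p)/120,\qquad L=r^{-\epsilon},\qquad R=r^{1-2\epsilon}.$$

Consider $x\in\Omega\setminus E_L$ with $d_{\mathcal Z}(x)\ge2c_0$ and $K(x)\le L$. Then (4.1) holds for all radii $t\le r_\Omega(x)$. With $h_0=|s(x)|^{1/N}$, (4.2) gives

$$\|s\|_{x,t}\le(h_0+2Lt)^N,\qquad\|\nabla s\|_{x,t}\le L(h_0+2Lt)^{N-1}.\tag{4.4}$$

We show that $|\Delta_rW(x)|\le C_*r^\epsilon$.

*Case 1: $h_0\le r^{9/10}$.* Since $Lr\le r^{9/10}$, (4.4) gives $\|s\|_{x,r_j}\le C\tau^{-5j/2}r^{9/4}$ for the radii in Proposition 3.5. That proposition applies with $K=L$ and yields $|\Delta_rW(x)|\le C_*r^{1/4}$.

*Case 2: $h_0>r^{9/10}$.* Now $LR\le r^{19/20}\le r^{1/20}h_0$. By (4.4), (1.7) and (2.8),

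$$\|s-s(x)\|_{x,R}\le Cr^{1/20}|s(x)|,\qquad\|e-e(x)\|_{x,R}\le r^{1/20}.$$

Put $\mathbb P_0=\pi'(e(x))$. Then

$$|\mathbb P-\mathbb P_0|\le C\Big(\frac{|s-s(x)|}{|s(x)|}+|e-e(x)|\Big).$$

This is trivial where $|s-s(x)|>|s(x)|/2$, and elsewhere it follows from (2.4) and (2.5). Since $\mathbb P$ is bounded, Hölder's inequality gives

$$\|(\mathbb P-\mathbb P_0)\,\varepsilon(f)^D\|_{x,R}\le CL\,r^{(1-2/p)/20}=Cr^{5\epsilon}.$$

Let $f_0\in f+H^1_0(B_R(x))$ solve the constant coefficient system
$$\operatorname{div}\big(\mathbb C\varepsilon(f_0)-\kappa\mathbb P_0\varepsilon(f_0)^D\big)=0,$$
and put $W_0=(\nabla f_0,\mathbb P_0\varepsilon(f_0)^D)$. Subtract this system from (2.6) and test with $f-f_0$. Since $R\|z\|_{x,R}\le LR\le r^{5\epsilon}$, we get $\|W-W_0\|_{x,R}\le Cr^{5\epsilon}$. Interior estimates give $|\nabla W_0|\le CL/R$ on $B_{R/2}(x)$. Therefore

$$|\Delta_rW(x)|\le C(R/r)^{d/2}r^{5\epsilon}+CLr/R\le Cr^\epsilon .$$

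It remains to treat $E_L$, the set $\{K>L\}$, and the points outside $\Omega$ within distance $r$ of it. By Proposition 4.1 and (2.7), these sets have total measure at most $C_*r^{\epsilon\min\{\beta_0,1/2\}}$. On them we use Hölder's inequality and $\|\Delta_rW\|_{L^p}\le C_*$. □

### 4.3 The Main Results

Recall that the material is homogeneous and isotropic and that the smoothing is quadratic (Section 1.2).

**Theorem 4.3.** *Let $(f,g)$ be a local minimizer of* (P)*, and let $(\Upsilon,w,\theta,\mu)$ be any solution of (1.4), (1.5). If $d=3$, assume in addition that*

$$\operatorname*{ess\,inf}_\Omega\big(\lambda+|\phi(\Sigma)|+|\det\mathcal D\Sigma|\big)>0.\tag{4.5}$$

*Then there is $\alpha\in(0,\frac12)$ such that*

$$f,w\in H^{1+\alpha}(\Omega),\qquad g\in H^{1/2+\alpha}(\Gamma_N),\qquad\Upsilon,\theta,\mu\in H^\alpha(\Omega).$$

*If $d=2$, then $\alpha$ depends only on $G,G_0,k_1,\Omega,\Gamma_D$. In this case all $\varrho$-minimizers of* (P) *and $(\mathrm P_\gamma)$ satisfy $\|f\|_{H^{1+\alpha}(\Omega)}+\|\Upsilon\|_{H^\alpha(\Omega)}\le C_*$, uniformly in $\gamma$ and $\delta$.*

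*Proof.* For $d=3$, the expression in (4.5) is a continuous function of $e$ which vanishes on the compact set $\mathcal Z$. Hence $d_{\mathcal Z}\ge2c_0$ a.e. for some $c_0$. For $d=2$ this holds with $c_0=1$, also for $(\mathrm P_\gamma)$. Proposition 4.2 thus gives $\|\Delta_rW\|_{L^2(\mathbb R^d)}\le C_*r^\beta$.

The function

$$W*\varphi_r*\varphi_r-W*\varphi_{r/2}*\varphi_{r/2}=(\Delta_rW)*(\varphi_r+\varphi_{r/2})$$

has $L^2$ norm at most $C_*r^\beta$ and $H^1$ norm at most $C_*r^{\beta-1}$. By interpolation, its $H^\alpha$ norm is at most $C_*r^{\beta-\alpha}$. Summation over $r=2^{-j}$ shows $\|W\|_{H^\alpha(\mathbb R^d)}\le C_*$ for $\alpha<\min\{\beta,\frac12\}$. This proves the claims for $f,w,\Upsilon$, and the trace theorem gives the claim for $g$.

For (P), (1.4) and (1.5) give $\mu=\mathcal D\Upsilon:\mathcal D\Sigma$ and $\theta=Q:\mathcal D\Sigma/\tilde\sigma_0^2$. The first factors, extended by zero, belong to $L^p\cap H^\alpha(\mathbb R^d)$. The factor $\mathcal D\Sigma=2G(e-\pi(e))$ is a bounded Lipschitz function of $e$. Extend it by zero. Lemma 2.3 gives, for $4|y|\le t\le1$,

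$$\|\mathcal D\Sigma(\cdot+y)-\mathcal D\Sigma\|^2_{L^2}\le C_*(t+|y|^2/t^2).$$

Choose $t=|y|^{2/3}$ for small $|y|$. Then this difference is at most $C_*|y|^{(1-2/p)/3}$ in $L^{2p/(p-2)}$. By the product rule for differences and Hölder's inequality, the $L^2$ moduli of continuity of $\theta$ and $\mu$ are bounded by a power of $|y|$. The claim follows after decreasing $\alpha$. □

**Theorem 4.4.** *Let $\gamma_j\to\infty$ and $\delta_j\to0$. Let $(f_j,g_j)$ be $\varrho$-minimizers of $(\mathrm P_{\gamma_j})$, with $\varrho$ fixed, which converge to $(f,g)$ in $U$. If $d=3$, assume that $\det\mathcal D\Sigma\ne0$ a.e. on the biactive set of the limit. Then*

$$f_j\to f\ \text{ in }H^1(\Omega),\qquad g_j\to g\ \text{ in }H^{1/2}(\Gamma_N).$$

*Along a subsequence, the following convergences are strong, and the limits satisfy (1.4) and (1.5):*

$$w_j\to w\ \text{ in }V,\qquad(\Upsilon_j,\theta_j)\to(\Upsilon,\theta)\ \text{ in }L^2(\Omega),\qquad\mu_j\to\mu\ \text{ in }L^1(\Omega).$$

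*Proof.* By [Herzog et al., 2012, Corollary 2.16 and Theorem 2.19], $(\Sigma_j,u_j,\lambda_j)\to(\Sigma,u,\lambda)$ strongly in $L^2\times V\times L^2$. The normalizing factors of Section 2 converge as well, so $e_j\to e$ in $L^2$.

Fix $c_0$. On $\{d_{\mathcal Z,j}\geq2c_0\}$ we sum Proposition 4.2 over the radii $2^{-i}r$. On the complement we use the $L^p$ bound. This gives

$$\limsup_{j\to\infty}\|W_j-W_j*\varphi_r\|_{L^2(\Omega)}\le C_*r^\beta+C_*'\,|\{d_{\mathcal Z}<3c_0\}|^{1/2-1/p},$$

where $C'_*$ does not depend on $c_0$. The biactive set is $\{s=0\}$, so the hypothesis says that $d_{\mathcal Z}>0$ a.e. We can thus make the right side small by choosing first $c_0$ and then $r$. For fixed $r$, the sequence $W_j*\varphi_r$ is precompact in $L^2(\Omega)$. Hence $W_j$ is precompact too. This proves the assertions for $f_j,g_j,w_j,\Upsilon_j$ and $\mu_j$.

Along the subsequence, $\theta_j\mathcal D\Sigma_j=Q_j-\lambda_j\mathcal D\Upsilon_j$ converges in measure. Since $\theta_j=0$ where $|\mathcal D\Sigma_j|<\frac23\tilde\sigma_0$, the sequence $\theta_j$ also converges in measure. From $\lambda_j\theta_j\mu_j\ge0$ we get $|\theta_j\mathcal D\Sigma_j|\le|Q_j|$. Thus $\theta_j$ is bounded in $L^p$ and converges in $L^2$.

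Finally, pass to a subsequence converging a.e. Then (1.4) and $\theta\mu\geq0$ carry over to the limit. Where $\phi(\Sigma)<0$, we eventually have $\theta_j=0$. Where $\lambda>0$, (1.6) eventually reads $\mu_j=\theta_j|\mathcal D\Sigma_j|^3/(\gamma_j\tilde\sigma_0)$, which tends to zero. This gives (1.5). □

**Remark 4.5.** Global minimizers of $(\mathrm P_{\gamma_j})$ have subsequences converging in $U$, by [Herzog et al., 2012, Theorem 3.3]. For $d=2$, Theorem 4.4 applies to them without further hypotheses. For $d=3$, the invertibility of $a$ is used in Proposition 3.3 and Lemma 3.4. We do not know whether the hypotheses on $\det\mathcal D\Sigma$ can be dropped, and we do not determine the best exponent $\alpha$.

## 5 Two Examples in the Plane

Let $d=2$. Without loss of generality, $0\in\Omega$ and $\tilde\sigma_0=2G$. Put

$$t=\log|x|,\qquad n_0=\frac{x\otimes x^\perp+x^\perp\otimes x}{\sqrt2\,|x|^2}.$$

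For functions $\Phi,T$ of $t$ one computes

$$\varepsilon(\sqrt2\,\Phi\,x^\perp)=\Phi'n_0,\qquad\operatorname{div}(Tn_0)=\frac{T'+2T}{\sqrt2\,|x|^2}\,x^\perp .$$

Let $y\in W^{2,\infty}(\mathbb R)$ satisfy $y>-2$, and let $y=-1$ outside a compact subinterval of $(-\infty,\log\operatorname{dist}(0,\Gamma))$. Define $u=\sqrt2\,\Phi x^\perp$ by

$$\Phi'=1+y+\frac k{1-k}\,y_+,\qquad\Phi=0\text{ for large }t.$$

Then $\sigma=2G(1+y)n_0$, and $s$ has the sign of $y$. The displacement $u$ is the state of the control $(f,0)$ with $f=-\operatorname{div}\sigma$. This force is Lipschitz and compactly supported. With $\rho=1_{\{y>0\}}$ we find

$$\varepsilon(f)=\frac{G}{|x|^2}(4+4y-y'')\,n_0,\qquad\mathbb C\varepsilon(f)-\kappa q=\frac{2G^2}{|x|^2}\,\Theta\,n_0,\tag{5.1}$$

where $\Theta=(1-k\rho)(4+4y-y'')$.

Suppose that $\Theta$ is Lipschitz, and set

$$u_d=u-\nu_1\operatorname{div}(2G^2|x|^{-2}\Theta n_0)\in L^\infty(\Omega).$$

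Then (2.6) holds, so $(f,0)$ is C-stationary. If $y$ has only countably many zeros, the biactive set is a null set and $(f,0)$ is strongly stationary.

**Proposition 5.1.** *Let $d=2$. For all $\nu_1,\nu_2>0$ there are $u_d\in L^\infty(\Omega)$ and a strongly stationary point of* (P) *whose biactive set is a null set and whose force satisfies $f\notin H^{1+\alpha}(\Omega)$ for every $\alpha>0$.*

*Proof.* *Step (1): An oscillating block.* For $0<l\le1$ put

$$b_-(t)=k\min\{l,(2l-|t|)_+\},\qquad b_+=\frac{4k-b_-}{1-k}\geq3k.$$

The equation $\Theta=4-b_-$ reads

$$y''=4y+b_-\ \text{ where }y<0,\qquad y''=4y-b_+\ \text{ where }y>0 .$$

We solve it for $t\geq0$ with $y(0)=-\epsilon$ and $y'(0)=0$, where $\epsilon>0$ is small. The energy $E=\frac12(y')^2+2y^2+b_-y_-+b_+y_+$ satisfies

$$E'=8yy'+b_-'y_-+b_+'y_+.$$

Since $b_-'\le0$, we have $E'\le CE$, and so $E\le C\epsilon$ on $[0,4l]$. On $[0,2l)$ we also have $E'\ge-(C+|b_-'|/b_-)E$, and so $E>0$. The zeros in $[0,2l)$ are therefore simple and do not accumulate there. The solution is obtained by switching between the two linear equations.

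If $y(2l)=y'(2l)=0$, we continue by zero. Otherwise we continue the solution, whose zeros remain simple. For $t>2l$ it stays negative after any downward crossing. It thus has at most one further interval of positivity, of length at most $C\sqrt\epsilon$. Hence $y<0$ on some interval of length $l/2$ in $(2l,4l)$. There we multiply $y$ by a smooth cutoff, and afterwards we continue by zero. For fixed $l$, this changes $\Theta$ by $O(\sqrt\epsilon)$ in $C^1$.

Even reflection gives a function $y_{l,\epsilon}$ with compact support in $(-4l,4l)$ and $|y_{l,\epsilon}''|\le C$. For small $\epsilon$, its $\Theta$ is 1-Lipschitz and equals 4 near the end points.

As $\epsilon\to0$, we have $y_{l,\epsilon}\to0$ in $C^1$, while $|y_{l,\epsilon}''|\ge kl/2$ a.e. on $(-l,l)$. By the compact embedding of $H^\alpha$ into $L^2$,

$$\|y''_{l,\epsilon}\|_{H^\alpha(-l,l)}\to\infty\qquad\text{for each }\alpha>0.$$

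*Step (2): Gluing.* Place translated blocks with $l_j=2^{-j-3}$, $j\geq1$, side by side in a unit interval lying sufficiently far to the left. Choose $\epsilon_j$ so small that the second derivative of the $j$-th block has Slobodeckij norm at least $j$ in $H^{1/(j+1)}$. Outside the unit interval, join smoothly and monotonically to $y=-1$. Then $\Theta$ is Lipschitz.

The zero set of $y$ consists of countably many points and intervals. On each such interval, subtract a smooth function of $C^3$ norm at most one which is positive inside and flat at the ends. Then $\Theta$ remains Lipschitz and the zero set becomes countable. Finally, $y''$ lies in no space $H^\alpha$ with $\alpha>0$. By (5.1), neither does $\varepsilon(f)$. □

**Proposition 5.2.** *Let $d=2$ and $\nu_2>0$. For all sufficiently small $\nu_1>0$ there is $u_d\in L^\infty(\Omega)$ such that* (P) *has a unique global minimizer, and its force satisfies $f\notin H^{3/2}(\Omega)$.*

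*Proof.* Choose $y$ with exactly two zeros, both simple, and smooth away from them. Near the zeros let it solve $y''=4y+4+1/(1-k\rho)$, so that $\Theta=-1$ there. Then $\Theta$ is smooth. By (5.1), $\varepsilon(f)$ jumps across two circles, and hence $f\notin H^{3/2}(\Omega)$.

In this proof, constants may depend on $y$ but not on $\nu_1$. Let $(\tilde f,\tilde g)$ be another control, with state $u+v$. By (2.6) and the two state equations, the objective changes by

$$\tfrac12\|v\|_{L^2}^2+\tfrac{\nu_1}2\|\tilde f-f\|_{L^2}^2+\tfrac{\nu_2}2\|\tilde g\|_{L^2}^2-\nu_1\kappa\int_\Omega\varepsilon(f):\mathcal R,$$

where $\mathcal R=\pi(\tilde e)-\pi(e)-\pi'(e)(\tilde e-e)$.

Away from the two circles, $|s|$ is bounded below and $|\mathcal R|\le C|\tilde e-e|^2$. Near them, $\varepsilon(f)$ is a negative multiple of $n=n_0$. By (3.6),

$$n:\pi(\tilde e)=\tilde s_+\big(1-\tfrac12|n-\tilde n|^2\big)\ge\tilde s_+-2|\tilde e-e|^2.$$

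The convexity of $e\mapsto(|e|-1)_+$ therefore gives $n:\mathcal R\ge-2|\tilde e-e|^2$. Altogether, the last term in the change of the objective is at least $-C\nu_1\|v\|_V^2$.

Strong monotonicity gives

$$\|v\|_V^2\le C\big(\|\tilde f-f\|_{L^2}\|v\|_{L^2}+\|\tilde g\|_{L^2}^2\big).$$

By Young's inequality, for small $\nu_1$ the objective increases by at least $\frac{\nu_1}4\|\tilde f-f\|_{L^2}^2+\frac{\nu_2}4\|\tilde g\|_{L^2}^2$. □

## A Results Quoted from the Literature

**Lemma A.1** (Herzog et al. [2011]). *Let Assumption 1 hold, and let $\mathbb A$ be a bounded, measurable, uniformly coercive tensor field acting on symmetric matrices. There are $p\in(2,3]$ and $C$, depending only on $\Omega$, $\Gamma_D$ and the bounds of $\mathbb A$, with the following property. If $z\in L^2(\Omega)$, and $f\in V$ satisfies $\int\mathbb A\varepsilon(f):\varepsilon(v)=\int z\cdot v$ for all $v\in V$, then $\|f\|_{W^{1,p}}\le C\|z\|_{L^2}$.*

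**Lemma A.2** (Bogovskiĭ's operator, see [Galdi, 2011, Section III.3]). *Let $B$ be a ball with radius in $[\frac12,1]$. There is a linear operator $\mathcal B$ from the functions of mean zero in $H_0^1(B)$ into $H_0^2(B;\mathbb R^d)$ with $\operatorname{div}\mathcal Bb=b$ and $\|\mathcal Bb\|_{H^2}\le C\|b\|_{H^1}$. It maps $C_0^\infty$ functions to $C_0^\infty$ fields.*

**Lemma A.3** ([Giaquinta, 1983, Chapter V, Lemma 3.1]). *Let $\Phi\ge0$ be bounded on $[\frac12,\frac34]$, and let $0\le\vartheta<1$. If $\Phi(t_1)\le\vartheta\Phi(t_2)+\Lambda(t_2-t_1)^{-4}$ whenever $t_1<t_2$, then $\Phi(\frac12)\le C(\vartheta)\Lambda$.*
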